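# Random Sumsets in Partial-Erasure Decoding: Their Asymptotic Size, and the Covering Window for Large Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the size of the sum of $K$ independent, uniformly random subsets of GF($q$) with prescribed sizes. Cohen and Cassuto met this problem at the check nodes of their LDPC decoder for the $q$-ary partial erasure channel, and proposed a heuristic *union model* for it. We let $q\to\infty$, allow $K$ to grow, and exclude sets of size 2 when $q$ is even. We prove that the union model gives the size of the sumset to first order. Suppose further that sets larger than a suitable constant carry a fixed fraction of the logarithm of the product of the sizes. Then the model also gives the critical window in which the sumset becomes the whole field. If the sizes of these sets tend to infinity, the number of missing elements in the window is asymptotically Poisson. Our main tool is an estimate, with small relative error, for the probability that a random sumset avoids a given set.

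## I. Introduction

An incomplete read of a multi-level memory cell may leave several candidates for the stored symbol. Cohen and Cassuto [1], [2] modeled this by the $q$-ary partial erasure channel (QPEC), and gave an LDPC decoder whose messages are subsets of GF($q$). Variable nodes intersect sets, and check nodes add them. They found an exact formula for the size distribution of an intersection. The size distribution $P_m$ of a sumset was left open, and was approximated by a balls-and-bins model and a union model.

Let $N$ be the product of the sizes of the $K\ge2$ sets, and let $\kappa$ be the largest size. The union model predicts that the sumset misses
$$\nu=q(1-\kappa/q)^{N/\kappa} \tag{1}$$
elements on average. We prove the following as $q\to\infty$, assuming that $q$ is odd or that no set has size 2.

1. With high probability, the sumset has $(1+o(1))(q-\nu)$ elements.
2. For every $\gamma>0$ there is a constant $M_0$ with the following property. If the sizes that are at least $M_0$ have product at least $N^\gamma$, then with high probability the sumset is the whole field when $\nu\to0$, and misses $(1+o(1))\nu$ elements when $\nu\to\infty$.
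3. If this size condition holds for every fixed $M_0$, and $\nu\to\nu_0\in(0,\infty)$, then $P_{q-k}\to e^{-\nu_0}\nu_0^k/k!$.

For example, take $K$ sets of a fixed, sufficiently large size $M$. Their sum stops carrying information at $M^K=q\ln q+O(q)$, exactly as if the $M^K$ sums were independent.

Earlier work treats two ends of the problem. Sets of size 2 give random subset sums. For these, Erdős and Rényi [3] proved covering when $N/(q\ln q)\to\infty$. Erdős and Hall [4] obtained Poisson statistics for $N/q$ of constant order, in groups with few elements of small order. Ma and Tang [5] proved non-covering for prime $q$ up to $N/q=(\ln q)^\alpha$, $\alpha<1/2$. At the other end, sharp thresholds are known for two sets [6] and for a fixed number of summands from one random set [7].

When $K$ is much larger than the sizes, almost every two sums share an element, so local-dependence arguments are ineffective. Plain inclusion-exclusion also fails near the window, because its error terms exceed the probability being estimated. We overcome this by combining Whitney's broken-circuit identity [8] with a second inclusion-exclusion over groups of sums. A related sieve over linearly independent tuples appears in Schmidt's work on random lattices [9].

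The model is defined in Section II and the avoidance estimate is proved in Section III. Section IV derives the results on $P_m$, and Section V gives an application to density evolution.

## II. Random Sumsets at a Check Node

### A. Sumset model

Write $\mathbb F=\mathrm{GF}(q)$. A *profile* is a list $(n_1,\dots,n_K)$ of integers $n_j\ge2$. Sets of size 1 only translate a sum and are omitted. A profile is *admissible* if $q$ is odd or all $n_j\ge3$.

In the *subset model*, $S_1,\dots,S_K$ are independent uniform subsets of $\mathbb F$ with $|S_j|=n_j$. We set
$$\Sigma=S_1+\dots+S_K,\qquad U=q-|\Sigma|,\qquad P_m=\Pr(|\Sigma|=m).$$
By translation invariance, requiring each $S_j$ to contain a given symbol does not change $P_m$. We define $\lambda$ by $\nu=qe^{-\lambda}$, with $\nu$ as in (1).

Some restriction on even $q$ is necessary. If $q$ is even and all sizes are 2, then $\Sigma$ is a coset of a subgroup. Its size is a power of 2, whereas (1) predicts about $0.63q$ at $N=q$.

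### B. Formulation by linear forms

In the *sampling model*, $S_j=\{s_{j,1},\dots,s_{j,n_j}\}$, where all $s_{j,a}$ are independent and uniform in $\mathbb F$. In this model we put $\lambda=N/q$ and $\nu=qe^{-\lambda}$.

Let $\Omega=[n_1]\times\dots\times[n_K]$. For $e\in\Omega$, the *grid vector* $v(e)\in\mathbb F^{n_1}\times\dots\times\mathbb F^{n_K}$ has the unit vector $\mathbf 1_{e_j}$ as its $j$-th block. The $N$ sums are then
$$\sigma(e)=\langle v(e),s\rangle,\qquad e\in\Omega.$$
A *circuit* is a minimal subset of $\Omega$ whose vectors are linearly dependent.

We will use a standard observation [10]. A subspace of dimension $d$ projects injectively onto some $d$ positions. It therefore contains at most $2^d$ vectors with entries in $\{0,1\}$, and at most $3^d$ with entries in $\{0,\pm1\}$.

## III. Avoidance Probabilities through Broken Circuits

In this section we work in the sampling model. We fix $Y\subseteq\mathbb F$ with $\beta=|Y|/q\in(0,1/2]$, and put $\mu=\beta N$.

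### A. An expansion for linear forms

For $I\subseteq\Omega$, let $Z(I)$ be the union of all circuits that have at most one element outside $I$. This set is increasing in $I$.

**Lemma 1.** *(Relative error)* Let $(v(e))_{e\in\Omega}$ be any $N$ non-zero vectors over $\mathbb F$, and let $\sigma(e)=\langle v(e),s\rangle$ with $s$ uniform. Let $I$ contain each element of $\Omega$ independently with probability $\beta/(1+\beta)$. Then
$$\left|\frac{\Pr(\sigma(e)\notin Y\text{ for all }e)}{(1-\beta)^N}-1\right|\le \mathbb E\left[19^{\min(|Z(I)|,\,2\mu+1)}-1\right]. \tag{2}$$

*Proof.* Order $\Omega$. For $R\subseteq\Omega$, call $I\subseteq R$ *free in $R$* if no circuit $C\subseteq R$ has $C\setminus\{\min C\}\subseteq I$. Free sets are linearly independent. If $R\ne\emptyset$, adding or removing $\min R$ preserves freeness. Hence
$$\sum_{I\text{ free in }R}(-1)^{|I|}=\mathbb 1[R=\emptyset]. \tag{3}$$

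For $y\in Y^I$, call a circuit $C$ a *witness* for $(I,y)$ in either of two cases:

- $C\subseteq I$;
- $C\setminus I=\{\min C\}$, and setting $\sigma=y$ on the rest of $C$ forces $\sigma(\min C)\in Y$.

Every witness lies in $Z(I)$.

For $P\subseteq\Omega$, apply (3) to $R=\{e\in P:\sigma(e)\in Y\}$. If $I\subseteq P$ is independent, the event $\sigma|_I=y$ has probability $q^{-|I|}$. On this event, $I$ is free in $R$ exactly when $P$ contains no witness. A dependent $I$ always contains a witness. Therefore $V(P)=\Pr(R=\emptyset)$ satisfies
$$V(P)=\sum_{I\subseteq P}\sum_{y\in Y^I}(-1/q)^{|I|}\,\mathbb 1[P\text{ contains no witness}]. \tag{4}$$

Partition $\Omega$ into $L\le2\mu+1$ groups, each of size at most $1/\beta$. For $J\subseteq[L]$, let $\Omega_J$ be the union of the groups in $J$. Define
$$F_J=\frac{V(\Omega_J)}{(1-\beta)^{|\Omega_J|}},\qquad D_T=\sum_{J\subseteq T}(-1)^{|T\setminus J|}F_J .$$
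Then $F_{[L]}=\sum_T D_T$ and $D_\emptyset=1$.

The witnesses inside $\Omega_J$ depend only on the restriction of $(I,y)$ to $\Omega_J$. Extending the sum in (4) to one more element thus multiplies it by $1-\beta$. For $J\subseteq T$ we get
$$F_J=(1-\beta)^{-|\Omega_T|}\sum_{I\subseteq\Omega_T}\sum_{y\in Y^I}(-1/q)^{|I|}\,\mathbb 1[\Omega_J\text{ contains no witness}].$$
Substitute this in $D_T$. If some group of $T$ is disjoint from $Z(I)$, the alternating sum over $J$ vanishes. Otherwise it is at most $2^{|T|}$ in absolute value. By the monotonicity of $Z$,
$$|D_T|\le2^{|T|}\left(\frac{1+\beta}{1-\beta}\right)^{|\Omega_T|}\Pr\big(Z(I)\text{ meets every group of }T\big).$$
For $\beta\le1/2$ we have $((1+\beta)/(1-\beta))^{1/\beta}\le9$, so the prefactor is at most $18^{|T|}$. Summing over $T\ne\emptyset$ gives $\mathbb E[19^z-1]$, where $z\le\min(|Z(I)|,L)$ is the number of groups that meet $Z(I)$. ∎

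### B. Bounds on linear relations

We return to the grid vectors. Let $t-1$ be Poisson with mean $\mu$, and let $X_1,\dots,X_t$ be independent uniform points of $\Omega$. The set $\{X_2,\dots,X_t\}$ contains each point independently with probability $1-e^{-\beta}\ge\beta/(1+\beta)$. We may therefore assume that it contains the random set $I$ of Lemma 1.

A *relation* consists of a set $W\subseteq[t]$ with $|W|\ge2$ and non-zero coefficients $(\alpha_i)_{i\in W}$, such that the vectors $v(X_i)$, $i\in W$, are independent and
$$\sum_{i\in W}\alpha_iv(X_i)=v(e)\quad\text{for some }e\in\Omega. \tag{5}$$
Distinct grid vectors are not proportional. Thus every circuit counted in $Z(I)$ equals $\{e\}\cup\{X_i:i\in W\}$ for some relation.

**Lemma 2.** *(One block)* Let $n\ge3$, or let $n=2$ and $q$ be odd. For non-zero $\alpha_1,\alpha_2,\alpha_3$ and any $y\in\mathbb F^n$, the equation
$$\alpha_1\mathbf 1_a+\alpha_2\mathbf 1_b+\alpha_3\mathbf 1_d=y$$
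has at most $n^{1.9}$ solutions $(a,b,d)\in[n]^3$.

*Proof.* Any two indices determine the third. If $y$ has three non-zero entries, there are at most 6 solutions. Otherwise two indices coincide in every solution, and there are at most $3n$. This settles $n\ge4$.

For $n=2,3$ we have $n^2-1\le n^{1.9}$. So suppose that every pair $(a,b)$ extends to a solution, with third index $d(a,b)$. Subtracting the equations for $a\ne a'$ gives $\{d(a,b),d(a',b)\}=\{a,a'\}$. For $n=3$ this forces $d(a,b)=a$. Symmetrically $d(a,b)=b$, a contradiction. For $n=2$, the first entry of the equation shows that $\{0,\alpha_1,\alpha_2,\alpha_1+\alpha_2\}$ has only two elements. This forces characteristic 2 (compare [5, Lemma 2.3]). ∎

Fix $W$ and $\alpha$, and condition on all but two of the points $X_i$, $i\in W$. Applying Lemma 2 in every block shows that (5) has probability at most $N^{-1/10}$ for an admissible profile.

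Given a constant $w$, call a relation *short* if $|W|\le w$, and *long* otherwise. The coefficients of a short relation solve a non-singular square system whose matrix and right-hand side have entries in $\{0,1\}$. Hence $(W,\alpha)$ belongs to a fixed list of at most $\Gamma t^w$ candidates, where $\Gamma=2^{w^2+w}$.

A *chain* is a sequence of short relations, each of which uses at least two indices not used by its predecessors. Exposing the points in order, we obtain for given $t$:
$$\begin{gathered}\text{there are at most }(\Gamma t^w)^k\text{ candidate chains of length }k,\\ \text{and each occurs with probability at most }N^{-k/10}.\end{gathered} \tag{6}$$

Long relations have too many possible coefficient vectors for this count. For them we track the whole space of possible coefficients.

**Lemma 3.** *(Long relations)* For every $B\ge2$ there are constants $b$ and $\theta$ such that, with $w=4b$ and any given $t$, the probability of a long relation is:

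(a) at most $(2\theta)^{t+1}N^{-1/20}$ for every admissible profile;

(b) at most $20^{t+1}N^{1-B}$ if all sizes are at least $b$.

*Proof.* Choose a multiple $b$ of 16 with
$$0.7^{\,b/16}+4^{-b}\le b^{-2B}. \tag{7}$$
In case (a), choose $\theta\ge10$ so that $n^{-1.1}+1/\theta\le n^{-1.05}$ for $2\le n<b$. In case (b), take $\theta=10$.

Add an independent uniform point $X_0$. If a long relation exists, then $X_0$ equals its point $e$ with probability $1/N$. In that event, some $W\subseteq\{0,\dots,t\}$ with $|W|\ge w$ satisfies
$$\sum_{i\in W}\alpha_iv(X_i)=0\quad\text{for some nowhere-zero }\alpha\in\mathbb F^W. \tag{8}$$
So the required probability is at most $2^{t+1}N$ times the largest probability of (8) for a fixed such $W$.

Fix $W$. Equation (8) implies $\sum_{i\in G}\alpha_i=0$ whenever $G$ is the set of indices whose $j$-th coordinate lies in a given subset of $[n_j]$. We reveal such equations in steps. Let $R\subseteq\mathbb F^W$ be the solution space of those revealed so far. Put $\Phi=\theta^{\dim R}$ if $R$ contains a nowhere-zero vector, and $\Phi=0$ otherwise. Then $\Phi$ never increases, it starts at most at $\theta^{t+1}$, and it stays at least 1 under (8).

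Suppose that, given the past, each fixed nowhere-zero vector satisfies the equations of the next step with probability at most $\rho$. If $\Phi>0$, choose such a vector in $R$. Either it survives or $\dim R$ drops. The step therefore multiplies $\Phi$ by at most $\rho+1/\theta$ in conditional expectation.

*A coordinate with $n=n_j<b$* is revealed in one step. Conditioning on all but three points, Lemma 2 gives $\rho\le n^{-1.1}$. The factor is at most $n^{-1.05}$.

*For a coordinate with $n\ge b$*, identify $[n]$ with $\{0,\dots,n-1\}$. Process its $D=\lfloor\log_bn\rfloor$ lowest base-$b$ digits, starting from the lowest. Given the lower digits, each value is uniform on a progression with at least $b$ terms. So the next digits of the points are independent, and each takes every value with probability between $1/(2b)$ and $2/b$.

For $a=0,\dots,b/16-1$ in turn, reveal the set $G_a$ of indices whose digit is $a$, and impose its equation. Then reveal the remaining values of this digit. An index not yet assigned joins $G_a$ independently, with probability $p_i\in[1/(2b),1/2]$. Generate this choice by marking the index with probability $2p_i$, and tossing a fair coin if it is marked. If some index is marked, a fixed nowhere-zero vector sums to zero on $G_a$ with probability at most $1/2$. Thus, while at least $|W|/2\ge2b$ indices are unassigned,
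$$\rho\le\tfrac12+\tfrac12(1-1/b)^{2b}<0.6,$$
and the factor of the step is at most $0.7$.

Each index lies in some $G_a$ with probability at most $1/8$. More than half of them do so with probability at most $2^{|W|}8^{-|W|/2}\le4^{-b}$. Hence the factor of one digit is at most the left side of (7). Since $n<b^{2D}$, the factor of the coordinate is at most $n^{-B}$.

Consequently (8) has probability at most $\theta^{t+1}N^{-1.05}$ in case (a), and at most $10^{t+1}N^{-B}$ in case (b). ∎

### C. Formula for the avoidance probability

**Theorem 4.** *(Avoidance law)* In the sampling model, over any finite field and for any non-empty $Y$ with $|Y|\le q/2$,
$$\Pr(\Sigma\cap Y=\emptyset)=\big(1+O(N^{-1/30})\big)\,(1-|Y|/q)^N \tag{9}$$
holds in each of the following cases.

(a) The profile is admissible and $\mu\le c_0\ln N$. Here $c_0>0$ and the implied constant are absolute.

(b) All sizes are at least $M_1(A)$ and $\mu\le A\ln N$. Here $A\ge1$ is arbitrary, and $M_1(A)$ and the implied constant depend only on $A$.

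In case (a), for any fixed $o\in\Omega$, the same estimate holds with exponent $N-1$ for the event that all differences $\sigma(e)-\sigma(o)$, $e\ne o$, avoid $Y$.

*Proof.* (a) Take $w$ from Lemma 3 with $B=2$. By (6) and Lemma 3(a), a relation exists with probability at most
$$\mathbb E[\Gamma t^w]N^{-1/10}+\mathbb E[(2\theta)^{t+1}]N^{-1/20}\le e^{O(1+\mu)}N^{-1/20}.$$
Without a relation, $Z(I)$ is empty. The right side of (2) is therefore at most $e^{O(1+\mu)}N^{-1/20}$, which suffices for small $c_0$.

For the differences, apply Lemma 1 to the vectors $v(e)-v(o)$. By symmetry we may take $o=X_1$. If $C$ is a circuit of these vectors, then the grid vectors of $C\cup\{o\}$ are dependent. So $Z(I)\ne\emptyset$ again implies a relation, and the same bound holds.

(b) The quantity averaged in (2) is always at most $19N^{6A}$. Take $b$ and $w$ from Lemma 3 with $B=25A+2$, and set
$$\ell=\lceil60A+20\rceil,\qquad g=\ell w,\qquad Q=19^{2^{g+1}},\qquad M_1=\max(b,\,100AQg^2).$$
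A long relation has probability at most $400e^{19\mu}N^{1-B}=O(N^{-6A-1})$. By (6), a chain of length $\ell$ also has probability $O(N^{-6A-1})$. These two events contribute $O(1/N)$ to (2).

Suppose that neither occurs and that $Z(I)\ne\emptyset$. Take a maximal chain. It has length $1\le k<\ell$, and uses a set $H$ of at most $g$ indices. By maximality, every relation has at most one index outside $H$.

Call $i\notin H$ *attached* if it belongs to a relation with $W\subseteq H\cup\{i\}$, and let $a(H)$ count the attached indices. Let $E_H$ be the span of the vectors $v(X_l)$, $l\in H$. The vectors of $Z(I)$ lie in $E_H$, or in the span of $E_H$ and one attached $v(X_i)$. Each of these spaces contains at most $2^{g+1}$ grid vectors, so
$$19^{|Z(I)|}\le Q^{1+a(H)}. \tag{10}$$

Now fix any candidate chain, with index set $H$, and condition on $t$ and $(X_l)_{l\in H}$. This determines whether the candidate occurs, and the other indices are attached independently. Choose at most $g$ blocks such that every non-zero vector of $E_H$ is non-zero in one of them.

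If $i$ is attached, then $v(e)-\alpha_iv(X_i)$ is a non-zero vector of $E_H$. So for some chosen block $j$,
$$\mathbf 1_{e_j}-\alpha_i\mathbf 1_{X_{i,j}}\ne0 .$$
Whether or not $e_j=X_{i,j}$, this block is non-zero at position $X_{i,j}$. Hence $X_{i,j}=X_{l,j}$ for some $l\in H$. The probability of being attached is thus at most $g^2/M_1$, and the conditional mean of $Q^{a(H)}$ is at most $(1+1/(100A))^t$.

Summing (10) over the candidates and using (6), the remaining contribution to (2) is at most
$$Q\sum_{k=1}^{\ell-1}N^{-k/10}\,\mathbb E\left[(\Gamma t^w)^k\Big(1+\frac1{100A}\Big)^t\right]=O\big(N^{-1/10+1/100}(1+\ln N)^g\big).$$
This is $O(N^{-1/30})$. ∎

Thus the sums of large sets behave like independent samples even on avoidance events of probability as small as $N^{-A}$.

## IV. Asymptotic Formulas for $P_m$

From now on $q\to\infty$ through prime powers, the profile may depend on $q$ arbitrarily, and $K\ge2$. We write w.h.p. for "with probability tending to 1". When splitting into cases we pass to subsequences.

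### A. Reduction to the sampling model

**Lemma 5.** Consider the subset model with $\kappa\le q-q^{1/3}$ and $\lambda\le\ln^3q$. There are sampling models with profiles $n^\pm$, and a coupling, such that w.h.p. $\Sigma^-\subseteq\Sigma\subseteq\Sigma^+$ and
$$N^\pm/q=\big(1+O(q^{-1/7})\big)\lambda .$$
Sizes up to $q^{1/3}$ are unchanged, and the others satisfy $n_j^\pm\ge(1-o(1))n_j$.

*Proof.* Since $N\le\lambda q$, we have $K=O(\ln q)$, and at most three sizes exceed $q^{1/3}$. Generate a set of size $n$ by sampling until $n$ distinct elements have appeared, which takes $\tau$ draws. For $n\le q^{1/3}$ we have $\tau=n$ except with probability $q^{-1/3}$.

For larger $n$, put $\tilde n=-q\ln(1-n/q)\ge n$. As $\tau$ is a sum of independent geometric variables,
$$|\mathbb E\tau-\tilde n|\le\frac n{q-n}\le\tilde nq^{-1/3},\qquad \operatorname{Var}\tau\le\frac{nq}{q-n}\le2\tilde n^2q^{-1/3}.$$
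So w.h.p. $\tau$ lies between the rounded values $n^\pm=(1\pm q^{-1/7})\tilde n$. Finally, $\lambda q=(N/\kappa)\tilde\kappa$, and $\tilde n=(1+O(n/q))n$ for $n\le q/2$. All sizes but the largest are at most $\sqrt N$, and the estimate for $N^\pm$ follows. ∎

In the two cases not covered by Lemma 5, we have $\nu\to0$ and $\Sigma=\mathbb F$ w.h.p.

- If $\kappa>q-q^{1/3}$, then a missing element requires two given points to lie outside the largest set. So $\mathbb EU\le q(1-\kappa/q)^2\to0$.
- If $\kappa\le q-q^{1/3}$ and $\lambda>\ln^3q$, then $N/q\ge\lambda/\ln q>\ln^2q$. The subset model can be coupled to contain the sampling model with the same profile. For an admissible profile, Lemma 6 below gives covering.

In the range of Lemma 5, both $\nu^\pm/\nu$ and $(q-\nu^\pm)/(q-\nu)$ tend to 1. Admissibility is preserved, and so is condition (12) below, with $\gamma/2$ in place of $\gamma$. It therefore suffices to prove Theorems 7 and 9 in the sampling model.

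### B. Sets of arbitrary sizes

The next lemma adapts the doubling argument of [3].

**Lemma 6.** In the sampling model with an admissible profile, suppose that $\lambda\to\infty$. For every fixed $\delta>0$, w.h.p. $U\le qe^{-(1-\delta)\lambda}$.

*Proof.* Let $u_j$ be the fraction of $\mathbb F$ missed by $S_1+\dots+S_j$, and let $\lambda_j=n_1\cdots n_j/q$. Here $u_0=1-1/q$ and $\lambda_0=1/q$. Independence of the samples gives
$$\mathbb E[u_j\mid S_1,\dots,S_{j-1}]=u_{j-1}^{n_j}. \tag{11}$$

Fix a large $\Lambda$, and let $k$ be the first index with $\lambda_k\ge\Lambda$. Choose an integer $n\ge3$ with $\Lambda\le n\lambda_{k-1}\le3\Lambda$. Apply (11) and Theorem 4(a) to the profile $(n_1,\dots,n_{k-1},n)$. For large $q$ this gives $\mathbb Eu_{k-1}^n\le2e^{-n\lambda_{k-1}}$. By Markov's inequality,
$$u_{k-1}\le e^{-(1-\delta/2)\lambda_{k-1}}$$
except with probability $2e^{-\delta\Lambda/2}$.

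For each $j\ge k$, equation (11) gives $u_j\le e^{\sqrt{\lambda_j}}u_{j-1}^{n_j}$ except with probability $e^{-\sqrt{\lambda_j}}$. Since $\lambda_j\ge2^{j-k}\Lambda$, all these inequalities together imply
$$\frac{\ln u_K}{\lambda}\le-1+\frac\delta2+\sum_{j\ge k}\lambda_j^{-1/2}\le-1+\frac\delta2+\frac4{\sqrt\Lambda}.$$
The total exceptional probability tends to 0 as $\Lambda\to\infty$. ∎

**Theorem 7.** *(Size of the sumset)* There is an absolute constant $c>0$ such that, in the subset model with any admissible profile:

(a) $|\Sigma|/(q-\nu)\to1$ in probability;

(b) if $\lambda\le c\ln q$, then $U/\nu\to1$ in probability;

(c) if $\lambda\ge(1+\delta)\ln q$ for a fixed $\delta>0$, then $P_q\to1$.

*Proof.* We work in the sampling model. Part (c) follows from Lemma 6.

Part (b) is immediate if $N\le\sqrt q$. Otherwise, for $c<\min(c_0/4,1)$, Theorem 4(a) applies to sets $Y$ of size 1 and 2. It gives $\mathbb EU\sim\nu\to\infty$ and $\mathbb E[U(U-1)]\sim\nu^2$, and Chebyshev's inequality proves (b).

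Part (a) follows from (b) if $\lambda$ has a finite positive limit, and from Lemma 6 if $\lambda\to\infty$. If $\lambda\to0$, then $q-\nu\sim N$. Two given sums coincide with probability $1/q$, so $\mathbb E[N-|\Sigma|]\le N^2/(2q)=o(N)$. ∎

### C. The covering window

Fix $\gamma\in(0,1]$ and consider the condition
$$\prod_{j:\,n_j\ge M_0}n_j\ \ge\ N^\gamma. \tag{12}$$
Call a set *large* if $n_j\ge M_0$, and *small* otherwise. Let $N'$ and $N''$ be the products of the large and of the small sizes. Let $S$ be the sum of the small sets, with $S=\{0\}$ if there are none. We will condition on $S$, so we need to control the overlaps
$$\omega(h)=|S\cap(S+h)|/N''.$$

**Lemma 8.** Fix $M_0$ and $\gamma,\eta>0$. In the sampling model, assume that the profile is admissible and that $N''\le2q^{1-\gamma}\ln q$. Then w.h.p.:

(a) $|S|\ge(1-q^{-\gamma/2})N''$;

(b) $\omega(h)\le2/3+\eta$ for every $h\ne0$;

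(c) $\omega(h)\le\eta$ for all but $(\ln q)^{O(1)}$ values of $h$.

*Proof.* Part (a) follows from $\mathbb E[N''-|S|]\le(N'')^2/(2q)$.

Consider the vectors $d=v(e)-v(e')$, with $e,e'$ in the grid of the small sets. Let the weight $\varphi(d)$ be the number of pairs that give $d$, divided by $N''$. Then
$$\sum_d\varphi(d)=N'',\qquad \omega(h)\le\sum_{d:\,\langle d,s\rangle=h}\varphi(d).$$
A zero block of $d$ arises from $n_j$ pairs. A non-zero block arises from one pair if $q$ is odd, and from two if $q$ is even. By admissibility, a vector with $l$ non-zero blocks has weight at most $(2/3)^l$.

Put $m=\lceil2/\gamma\rceil$, and choose $l_0$ with $3^m(2/3)^{l_0}\le\eta/2$. Call $d$ *heavy* if it has at most $l_0$ non-zero blocks, and *light* otherwise. There are $(\ln q)^{O(1)}$ heavy vectors, so w.h.p. their values $\langle d,s\rangle$ are distinct. They then contribute to only $(\ln q)^{O(1)}$ values of $h$, and contribute at most $2/3$ when $h\ne0$.

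Suppose that the light solutions of $\langle d,s\rangle=h$ have total weight above $\eta$. The light vectors in a subspace of dimension below $m$ have total weight at most $\eta/2$. Choosing solutions one at a time, we see that the sum of $\varphi(d_1)\cdots\varphi(d_m)$ over linearly independent $m$-tuples of solutions is at least $(\eta/2)^m$. The expectation of this sum is at most $(N''/q)^m=o(1/q)$. By Markov's inequality and a union bound, w.h.p. no such $h$ exists. ∎

We can now prove the main result.

**Theorem 9.** *(Covering window and Poisson law)* Fix $\gamma\in(0,1]$, and consider the subset model with an admissible profile.

(a) There is a constant $M_0=M_0(\gamma)$ such that, under (12), $P_q\to1$ if $\nu\to0$, and $U/\nu\to1$ in probability if $\nu\to\infty$.

(b) Suppose that, for every fixed $M_0$, condition (12) holds for all large $q$. If $\nu\to\nu_0\in(0,\infty)$, then for each fixed $k\ge0$,
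$$P_{q-k}\longrightarrow e^{-\nu_0}\frac{\nu_0^k}{k!}.$$

*Proof.* We work in the sampling model. By Theorem 7 we may assume that $c\ln q\le\lambda\le2\ln q$. Fix $r\ge2$, and take
$$M_0=M_1(2r/\gamma),\qquad \eta=\gamma/(20r^2).$$
By (12), $N'\ge q^\gamma$ and $N''\le2q^{1-\gamma}\ln q$. Condition on small sets that satisfy Lemma 8. We claim that, uniformly in this conditioning,
$$\mathbb E[U(U-1)\cdots(U-j+1)]=\nu^j+o(1+\nu^j),\qquad 1\le j\le r. \tag{13}$$

Distinct elements $x_1,\dots,x_j$ are all missing exactly when the sum of the large sets avoids $Y=\bigcup_i(x_i-S)$. We have $|Y|N'/q\le r\lambda\le(2r/\gamma)\ln N'$ and $N'(|Y|/q)^2\to0$. By Theorem 4(b), this event has probability
$$(1+o(1))\exp(-\lambda|Y|/N''), \tag{14}$$
uniformly in the tuple. Moreover, for every $J\subseteq[j]$,
$$j\ \ge\ \frac{|Y|}{N''}\ \ge\ |J|(1-q^{-\gamma/2})-\sum_{i<l,\ i,l\in J}\omega(x_i-x_l). \tag{15}$$
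Form a graph on $[j]$ by joining $i$ and $l$ when $\omega(x_i-x_l)>\eta$.

*Tuples with no edges.* By Lemma 8(c), there are $(1-o(1))q^j$ of these. Let $\Delta=\sum_{i<l}\omega(x_i-x_l)\le r^2\eta/2$. By (15), the probability (14) lies between $(1+o(1))e^{-j\lambda}$ and $(1+o(1))e^{-j\lambda}e^{\lambda\Delta}$. Also
$$e^{\lambda\Delta}-1\le\lambda\Delta\,q^{\gamma/20}.$$
The average of $\omega$ over $\mathbb F$ is at most $N''/q\le2q^{-\gamma}\ln q$. So the sum of $e^{\lambda\Delta}-1$ over these tuples is $o(q^j)$, and they contribute $(1+o(1))\nu^j$ to the moment.

*Tuples with $k<j$ components.* By Lemma 8(c), there are at most $q^k(\ln q)^{O(1)}$ of these. Let $J$ consist of one index from each component and one further index. One pair in $J$ has overlap at most $2/3+\eta$, and all other pairs have overlap at most $\eta$. Thus (15) gives $|Y|/N''\ge k+1/4$ for large $q$. Since $\lambda\ge c\ln q$, these tuples contribute at most
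$$(\ln q)^{O(1)}\nu^ke^{-\lambda/4}=o(1+\nu^j).$$
This proves (13).

For (a), take $r=2$ and apply Markov's and Chebyshev's inequalities. For (b), we may take $r$ arbitrarily large. By the Bonferroni inequalities, $\Pr(U=k)$ lies between consecutive partial sums of
$$\sum_{i\ge0}\frac{(-1)^i}{k!\,i!}\,\mathbb E[U(U-1)\cdots(U-k-i+1)].$$
Apply this conditionally, use (13), and let first $q\to\infty$ and then $r\to\infty$. ∎

As an example, let all sets have size $M$, where $M\to\infty$ arbitrarily slowly and $M=o(q/\ln q)$. If $M^K=q(\ln q+x+o(1))$, then $P_q\to\exp(-e^{-x})$.

## V. Density Evolution for Fixed $M$

On the QPEC, a symbol is partially erased with probability $\varepsilon$, and is then replaced by a uniform $M$-set containing it. We consider a $(d_v,d_c)$-regular ensemble with uniform non-zero edge labels, and assume the all-zero codeword.

The decoder's messages need not be uniform given their sizes, so tracking only sizes is an approximation [2]. We now bound its error. Let $z^{(0)}$ give probability $1-\varepsilon$ to size 1 and $\varepsilon$ to size $M$, and define
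$$z_m^{(l)}=(1-\varepsilon)\mathbb 1[m=1]+\varepsilon\,\mathbb E\left[\binom{M-1}{m-1}\pi^{m-1}(1-\pi)^{M-m}\right],\qquad \pi=\prod_{i=1}^{d_v-1}\big(1-e^{-N_i/q}\big). \tag{16}$$
Here the $N_i$ are independent, and each is a product of $d_c-1$ independent sizes drawn from $z^{(l-1)}$.

**Corollary 10.** For every fixed $M\ge2$ there is $c_M>0$ such that the following holds for odd $q\ge M$. After $l$ iterations of exact density evolution, the size distribution of a variable-to-check message is within $O_M\big((d_vd_c)^lq^{-c_M}\big)$ of $z^{(l)}$ in total variation.

*Proof.* Suppose first that the inputs to a check node are independent uniform sets containing 0, with given sizes at most $M$ and product $N$. The edge labels preserve this law. For non-empty $Y\subseteq\mathbb F\setminus\{0\}$ with $|Y|<M$, we claim that the output avoids $Y$ with probability
$$e^{-|Y|N/q}+O_M(q^{-c_M}). \tag{17}$$
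Put $N_*=c_0q\ln q/(2M)$. There are three ranges.

- For $N\le\sqrt q$, each non-zero element lies in the output with probability at most $N/(q-1)$, which gives (17).
- For $\sqrt q<N\le N_*$, use the statement on differences in Theorem 4. A repeated sample within a set has probability $O_M(\ln q/q)$.
- For $N>N_*$, discard sets until the product lies in $(N_*/M,N_*]$. This shrinks the output, so both sides of (17) are polynomially small.

Now condition on the channel set of a partially erased variable, and on the input sizes of its checks. By (17) and inclusion-exclusion, its $M-1$ wrong symbols survive independently with probability $\pi$, up to a total variation error of $O_M(d_vq^{-c_M})$. Such a thinning of a uniform set is uniform given its size, and the resulting size distribution is (16).

An error in the law of the incoming messages is multiplied by at most $(d_v-1)(d_c-1)$ in one iteration. Induction on $l$ completes the proof. ∎

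For degrees polylogarithmic in $q$, the error is polynomially small for a number of iterations of order $\ln q/\ln\ln q$. The corollary does not by itself determine the decoding threshold.

## VI. Conclusion

We proved that, for admissible profiles over large fields, the union model of Cohen and Cassuto gives the size of a random sumset to first order. Under condition (12) it also gives the covering window. When (12) holds for every fixed $M_0$, the limiting values of $P_m$ in the window are Poisson. The constant $M_0$ produced by the proof is very large. When (12) fails, our results place the covering threshold only between $\lambda=c\ln q$ and $\lambda=(1+o(1))\ln q$. We have not determined the fluctuations of the size below the window.
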